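# LIPSCHITZIAN STABILITY OF LINEAR INFINITE INEQUALITY SYSTEMS: A PROOF BY ONE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Mordukhovich, and Parra computed the exact Lipschitzian bound of the feasible solution map of an infinite system of linear inequalities under bounded right-hand side perturbations, and showed that it equals the coderivative norm. Their theorem concerns Banach decision spaces and assumes bounded coefficients and the strong Slater condition. We give a short proof from the definitions. A convex combination bounds the modulus from above, and a single weak* separation produces a coderivative element showing that this bound is sharp. The same argument gives the coderivative criterion for the Lipschitz-like property. If the values $0$ and $\infty$ are admitted, the formulas hold at every feasible point, in any normed space, with neither of the two assumptions.

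**Key words.** semi-infinite and infinite programming, linear inequality systems, Lipschitz-like property, coderivatives, strong Slater condition, separation

**AMS subject classifications.** 90C34, 90C05, 49J52, 49J53

## 1. Introduction

The object of this paper is the *feasible solution map*

$$\mathcal F(p):=\{x\in X\mid \langle a_t^*,x\rangle\le b_t+p_t,\ t\in T\},\qquad p=(p_t)_{t\in T},\tag{1.1}$$

whose ingredients are the following:

- $T$ is a nonempty index set, and $X$ is a real normed space with dual $X^*$.
- The coefficients $a_t^*\in X^*$ and $b_t\in\mathbb R$ are fixed, with no restriction on their dependence on $t$.
- The perturbation $p$ ranges over the space $l_\infty(T)$ of bounded real functions on $T$, with $\|p\|:=\sup_{t\in T}|p_t|$. Its nominal value is $0$.

Let $\bar x\in\mathcal F(0)$ and $C:=\operatorname{co}\{(a_t^*,b_t)\mid t\in T\}$. Suppose that $X$ is Banach, that $\{a_t^*\mid t\in T\}$ is bounded, and that the strong Slater condition holds. The main result of Cánovas, López, Mordukhovich, and Parra [3, Theorems 3.5 and 4.6, Corollary 4.7] states that

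$$\operatorname{lip}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|=\max\big\{\|x^*\|^{-1}\ \big|\ (x^*,\langle x^*,\bar x\rangle)\in\operatorname{cl}^*C\big\}>0\tag{1.2}$$

unless $\bar x$ is a strong Slater point, in which case the first two quantities vanish. A finite-dimensional antecedent for continuous systems appears in [2]. Our goal is to prove this theorem, and the coderivative criterion [3, Theorem 4.1], by elementary means.

The proof in [3] uses an extended Farkas lemma, the Robinson–Ursescu theorem, and a formula for the distance to $\mathcal F(p)$. That formula rests in turn on Lagrange duality, Fenchel duality, and the conjugate of a supremum. A closed-graph lemma and several extractions of subnets complete the argument. The same authors later treated convex systems [4] and block perturbations [5], and removed the boundedness assumption when $X$ is reflexive. Their proofs still pass through the distance formula.

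Two other approaches cover convex systems with equality constraints in general Banach spaces. Ioffe [6] works with the notion of *perfect regularity*, which comes from the regularity theory of convex multifunctions of Ioffe and Sekiguchi [7]. According to [4, Remark 13], the first equality in (1.2) can be derived from that theory, although the derivation is not immediate. Mordukhovich and Nghia [9] compute regularity bounds by reduction to the minimization of differences of convex functions. In view of these works, we claim no priority for weakening the hypotheses of [3]. Our comparison with [6, 7, 9] concerns their methods as described in their abstracts and in [4, 5], not the details of their proofs.

What we offer is a proof that needs none of this machinery. It compares all the quantities in (1.2) with one primal number, the infimum over strong Slater points of the distance to $\bar x$ divided by the slack. Two direct estimates show that none of them exceeds this number. One separation then gives the reverse inequalities, the attainment of the maximum, and the coderivative criterion together. The only results quoted in the proof are the Hahn–Banach and Banach–Alaoglu theorems.

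Several ingredients are known:

- The convex combination in Lemma 2.1 is Robinson's device [10].
- Lemma 2.2(i) is the convex case of [8, Theorem 1.44], and we reprove it.
- The triples $(-\delta_t,a_t^*,b_t)$ of section 3 come from [3], where separation is also used to characterize the strong Slater condition.
- The special role of constant perturbations is noted in [5, 6].
- The equality between the primal number and the maximum in (1.2) is a relative of the identity between the slope of a convex function and the least norm of its subgradients; see, e.g., [1].

The simplification lies in proving the sharpness of Robinson's estimate by a separation that returns the coderivative element itself.

Section 2 contains the definitions and the two direct estimates. Section 3 carries out the separation, and section 4 collects the conclusions.

We write $\mathbb B_Z$ for the closed unit ball of a normed space $Z$. The symbols $\operatorname{co}$, $\operatorname{cone}$, and $\operatorname{cl}^*$ denote the convex hull, the convex conic hull, and the weak* closure. The function $e\in l_\infty(T)$ is identically $1$, and $\delta_t\in l_\infty(T)^*$ is the norm-one functional $p\mapsto p_t$. For nonnegative quantities we agree that $\inf\emptyset=\infty$, $\sup\emptyset=0$, $1/0=\infty$, and $1/\infty=0$.

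## 2. Basic definitions and direct estimates

Fix $\bar x\in\mathcal F(0)$ for the rest of the paper. The map $\mathcal F$ is *Lipschitz-like* around $(0,\bar x)$ with modulus $\ell\ge0$ if there are neighborhoods $U$ of $0$ and $V$ of $\bar x$ such that

$$\mathcal F(p)\cap V\subset\mathcal F(q)+\ell\|p-q\|\,\mathbb B_X\quad\text{for all } p,q\in U.\tag{2.1}$$

The *exact Lipschitzian bound* $\operatorname{lip}\mathcal F(0,\bar x)$ is the infimum of such moduli.

The graph $\operatorname{gph}\mathcal F:=\{(p,x)\mid x\in\mathcal F(p)\}$ is convex. Hence, as in [3, (2.7)], the *coderivative* is given by

$$p^*\in D^*\mathcal F(0,\bar x)(x^*)\iff\langle p^*,p\rangle\le\langle x^*,x-\bar x\rangle\ \text{ for all }(p,x)\in\operatorname{gph}\mathcal F,\tag{2.2}$$

which we take as its definition. Its *norm* is

$$\|D^*\mathcal F(0,\bar x)\|:=\sup\{\|p^*\|\mid p^*\in D^*\mathcal F(0,\bar x)(x^*),\ \|x^*\|\le1\}.$$

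Define the *slack* of $x\in X$ by

$$\gamma(x):=\inf_{t\in T}\,[\,b_t-\langle a_t^*,x\rangle\,]\in[-\infty,\infty).$$

A *strong Slater point* is a point $\widehat x$ with $\gamma(\widehat x)>0$, and the *strong Slater condition* says that such a point exists. Put

$$R:=\inf\Big\{\frac{\|\widehat x-\bar x\|}{\gamma(\widehat x)}\ \Big|\ \gamma(\widehat x)>0\Big\},\qquad S:=\{x^*\in X^*\mid(x^*,\langle x^*,\bar x\rangle)\in\operatorname{cl}^*C\}.\tag{2.3}$$

Replacing $x$ by $x-\bar x$ and $b_t$ by $b_t-\langle a_t^*,\bar x\rangle$ translates the graph of $\mathcal F$. It does not affect the Lipschitzian moduli, the coderivative, or $R$. It transforms $C$ by the linear weak* homeomorphism $(x^*,\alpha)\mapsto(x^*,\alpha-\langle x^*,\bar x\rangle)$, so it does not affect $S$ either. *In all proofs we therefore assume that*

$$\bar x=0,\quad\text{and hence}\quad b_t\ge0\ \text{ for all }t\in T,\qquad S=\{x^*\mid(x^*,0)\in\operatorname{cl}^*C\}.\tag{2.4}$$

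**Lemma 2.1** (upper estimate via strong Slater points). *One has $\operatorname{lip}\mathcal F(0,\bar x)\le R$.*

*Proof.* There is nothing to prove if $R=\infty$. Otherwise take a strong Slater point $\widehat x$ and a number $0<\eta<\gamma(\widehat x)$. Let $\|p\|,\|q\|\le\eta$, and let $x\in\mathcal F(p)$ with $\|x\|\le\eta$. Set $d:=\|p-q\|$ and $m:=\gamma(\widehat x)-\eta>0$. For every $t\in T$,

$$\langle a_t^*,x\rangle-b_t-q_t\le d,\qquad\langle a_t^*,\widehat x\rangle-b_t-q_t\le-m.$$

Thus $y:=(mx+d\,\widehat x)/(m+d)$ belongs to $\mathcal F(q)$, and

$$\|x-y\|=\frac{d}{m+d}\,\|\widehat x-x\|\le\frac{\|\widehat x\|+\eta}{\gamma(\widehat x)-\eta}\,\|p-q\|.$$

This is (2.1), with $U$ and $V$ the balls of radius $\eta$. Let $\eta\downarrow0$ and take the infimum over $\widehat x$. ∎

**Lemma 2.2** (lower estimates of Lipschitzian moduli). *Let $\mathcal F$ be Lipschitz-like around $(0,\bar x)$ with modulus $\ell$. Then:*

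(i) *$\|p^*\|\le\ell\|x^*\|$ whenever $p^*\in D^*\mathcal F(0,\bar x)(x^*)$.*

(ii) *$1\le\ell\|x^*\|$ whenever $x^*\in S$.*

*Proof.* Since $0\in\mathcal F(0)\cap V$, inclusion (2.1) provides for every $q\in U$ a point $x_q\in\mathcal F(q)$ with $\|x_q\|\le\ell\|q\|$.

In case (i), relation (2.2) gives

$$\langle p^*,q\rangle\le\langle x^*,x_q\rangle\le\ell\|x^*\|\,\|q\|\quad\text{for all }q\in U,$$

and the claim follows because $U$ is a neighborhood of $0$.

In case (ii), take $q=-\varepsilon e\in U$ with $\varepsilon>0$. The inequality $\langle u^*,x_q\rangle-\alpha\le-\varepsilon$ holds for every pair $(u^*,\alpha)=(a_t^*,b_t)$, and hence on $\operatorname{cl}^*C$. At $(x^*,0)$ it yields

$$\varepsilon\le-\langle x^*,x_q\rangle\le\ell\varepsilon\|x^*\|.\qquad∎$$

## 3. Computing coderivative elements by separation

We use two textbook facts about a normed space $Z$; see [11, Theorems 3.4(b) and 3.15, section 3.14]. First, $\mathbb B_{Z^*}$ is weak* compact. Second, let $K,Q\subset Z^*$ be disjoint nonempty convex sets, with $K$ weak* closed and $Q$ weak* compact. Then there are $z\in Z$ and $\varepsilon>0$ such that

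$$\langle z_1^*,z\rangle\le\langle z_2^*,z\rangle-\varepsilon\quad\text{for all }z_1^*\in K,\ z_2^*\in Q.\tag{3.1}$$

We apply these facts with $Z=l_\infty(T)\times X\times\mathbb R$. The next lemma is the central step of the proof.

**Lemma 3.1** (an extremal coderivative element). *If $0<R\le\infty$, there exist*

$$x^*\in S\quad\text{and}\quad p^*\in D^*\mathcal F(0,\bar x)(-x^*)\quad\text{with}\quad\|p^*\|=1,\quad\|x^*\|\le1/R.$$

*Proof.* Put $r:=1/R\in[0,\infty)$ and consider

$$K:=\operatorname{cl}^*\operatorname{co}\{(-\delta_t,a_t^*,b_t)\mid t\in T\},\qquad Q:=\mathbb B_{l_\infty(T)^*}\times r\,\mathbb B_{X^*}\times\{0\}.$$

The set $Q$ is convex and weak* compact. We claim that it meets $K$.

If it does not, (3.1) holds with some $z=(p,u,-s)$ and $\varepsilon>0$. Choose $z_1^*=(-\delta_t,a_t^*,b_t)$ and $z_2^*=(-\delta_t,u^*,0)$, and minimize over $\|u^*\|\le r$. The terms $-p_t$ cancel, leaving

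$$\langle a_t^*,u\rangle-s\,b_t\le-r\|u\|-\varepsilon\quad\text{for all }t\in T.$$

Because $b_t\ge0$, these inequalities remain true when $s$ is increased. We may thus suppose that $s>0$. Dividing by $s$ shows that $\widehat x:=u/s$ satisfies

$$\gamma(\widehat x)\ge r\|\widehat x\|+\varepsilon/s>r\|\widehat x\|.$$

So $\widehat x$ is a strong Slater point with $\|\widehat x\|/\gamma(\widehat x)<1/r=R$, which contradicts the definition of $R$. This proves the claim.

Now pick $(p^*,x^*,0)\in K\cap Q$. Each of the conditions

$$(u^*,\alpha)\in\operatorname{cl}^*C,\qquad\langle q^*,e\rangle=-1,\qquad\langle q^*,p\rangle+\langle u^*,x\rangle\le\alpha\ \text{ for all }(p,x)\in\operatorname{gph}\mathcal F\tag{3.2}$$

defines a weak* closed convex set of triples $(q^*,u^*,\alpha)$ that contains every $(-\delta_t,a_t^*,b_t)$. All three conditions therefore hold on $K$, and in particular at $(p^*,x^*,0)$. They give, respectively,

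$$x^*\in S,\qquad\|p^*\|\ge1,\qquad p^*\in D^*\mathcal F(0,\bar x)(-x^*).$$

Membership in $Q$ supplies $\|p^*\|\le1$ and $\|x^*\|\le r$. ∎

Increasing $s$ in the same way recovers the description of the whole coderivative in [3, Theorem 3.2]. We record it for completeness; section 4 does not use it.

**Proposition 3.2** (representation of the coderivative). *One has $p^*\in D^*\mathcal F(0,\bar x)(x^*)$ if and only if*

$$(p^*,-x^*,-\langle x^*,\bar x\rangle)\in W:=\operatorname{cl}^*\operatorname{cone}\{(-\delta_t,a_t^*,b_t)\mid t\in T\}.$$

*Proof.* The translation leading to (2.4) turns the inclusion into $(p^*,-x^*,0)\in W$. The last condition in (3.2) holds on $W$, which proves the "if" part.

Suppose that $(p^*,-x^*,0)\notin W$. Separating this point from the cone $W$ gives $(p,u,-s)\in Z$ with

$$-p_t+\langle a_t^*,u\rangle-s\,b_t\le0<\langle p^*,p\rangle-\langle x^*,u\rangle\quad\text{for all }t\in T.$$

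Again we may take $s>0$. Then $(p/s,u/s)$ lies in $\operatorname{gph}\mathcal F$ and violates the inequality in (2.2). ∎

## 4. Characterizations of Lipschitzian stability

The three lemmas now combine to give the main result.

**Theorem 4.1** (exact Lipschitzian bound and coderivative criterion). *Let $X$ be a normed space, let $T$ be nonempty, and let $\bar x\in\mathcal F(0)$ for system* (1.1)*. With $R$ and $S$ from* (2.3)*, the following assertions hold.*

(i) *In $[0,\infty]$ one has*

$$\operatorname{lip}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|=\sup_{x^*\in S}\|x^*\|^{-1}=R.\tag{4.1}$$

*If this value is positive, then $S\neq\emptyset$ and the supremum is attained.*

(ii) *The following properties are equivalent:*

- (a) *$\mathcal F$ is Lipschitz-like around $(0,\bar x)$;*
- (b) *$D^*\mathcal F(0,\bar x)(0)=\{0\}$;*
- (c) *the strong Slater condition holds;*
- (d) *$(0,0)\notin\operatorname{cl}^*C$.*

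*Proof.* Lemmas 2.2 and 2.1 give

$$\max\Big\{\|D^*\mathcal F(0,\bar x)\|,\ \sup_{x^*\in S}\|x^*\|^{-1}\Big\}\le\operatorname{lip}\mathcal F(0,\bar x)\le R,$$

where the first inequality is trivial if $\mathcal F$ is not Lipschitz-like. This settles (i) when $R=0$.

When $R>0$, take $x^*$ and $p^*$ from Lemma 3.1. Then $x^*\in S$ and $\|x^*\|^{-1}\ge R$. Moreover, $\lambda p^*\in D^*\mathcal F(0,\bar x)(-\lambda x^*)$ and $\|\lambda x^*\|\le1$ for every $0<\lambda<R$. Since $\|p^*\|=1$, it follows that $\|D^*\mathcal F(0,\bar x)\|\ge R$. This proves (4.1), with the supremum attained at $x^*$.

As for (ii), property (c) means that $R<\infty$, so it is equivalent to (a) by (4.1). Lemma 2.2 shows that (a) implies (b) and (d). If (c) fails, then $R=\infty$, and Lemma 3.1 gives $0\in S$ together with a nonzero $p^*\in D^*\mathcal F(0,\bar x)(0)$. Hence (b) and (d) both fail. ∎

Assertion (ii) contains [3, Theorem 4.1]. We finally deduce Theorems 3.5 and 4.6 and Corollary 4.7 of [3] in their original form.

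**Corollary 4.2** (systems with bounded coefficients). *In the setting of Theorem* 4.1*, assume that the strong Slater condition holds and that $\{a_t^*\mid t\in T\}$ is bounded in $X^*$.*

(i) *If $\bar x$ is a strong Slater point, then $\operatorname{lip}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|=0$.*

(ii) *Otherwise* (1.2) *holds, and its common value is finite.*

*Proof.* In case (i), choosing $\widehat x=\bar x$ in (2.3) gives $R=0$.

In case (ii) we have $\gamma(\bar x)=0$. Take $M>0$ with $\|a_t^*\|\le M$ for all $t\in T$. Then

$$\gamma(\widehat x)\le\gamma(\bar x)+M\|\widehat x-\bar x\|=M\|\widehat x-\bar x\|\quad\text{for all }\widehat x\in X,$$

so $R\ge1/M$. The strong Slater condition gives $R<\infty$. In both cases Theorem 4.1(i) completes the proof. ∎

*Remark* 4.3 (role of boundedness). The bound on the coefficients served only to show that $R>0$, and it cannot be dropped for that purpose. For the system $\{tx\le1/t,\ t=1,2,\dots\}$ in $\mathbb R$ from [5, Remark 7], the point $\bar x=0$ is not a strong Slater point. Yet $\gamma(-1/k^2)\ge2/k$ for every positive integer $k$, so $R=0$.

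*Remark* 4.4 (other parameter spaces). The proofs use only two properties of $l_\infty(T)$: it carries the supremum norm, and it contains $e$. Hence all the results remain valid, with the same proofs, when $p$ ranges over any linear subspace $P\subset l_\infty(T)$ containing $e$, with coderivatives taken in $P^*$. Since $R$ does not depend on $P$, neither does the value in (4.1). This covers continuous perturbations on a compact index space. It also covers the block perturbations of [5], so the equalities in [5, Theorem 10] hold without boundedness or reflexivity.
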